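# Which Genie Can Be Mimicked? Sharp Polynomial-Time Thresholds for Exact Recovery in Gaussian Block Models with Side Information, Assuming Partite Hypergraph Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

For two communities observed through pairs, Gaudio and Joshi showed that an efficient algorithm achieves exact recovery under side information by mimicking a genie who reveals all labels but one. For observations on larger tuples this is believed to be impossible in general. We determine which genie can be mimicked.

We consider Gaussian block models with a fixed number of communities and finitely many observed tensors, of any orders and with arbitrary known block means. Signal strengths are $n^\alpha\log n$, the strength of the side information follows power laws, all exponents are rational, and $\lceil\log n\rceil$ revealed labels fix the names of the communities. Three linear-algebraic rules attach to each model a partition of the communities into classes. We give a polynomial-time algorithm that achieves exact recovery above the threshold of the genie who reveals only classes. Assuming the partite hypergraph planted clique conjecture, every polynomial-time algorithm fails below the same threshold, leading constant included.

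Under this conjecture, the computational and information-theoretic thresholds can be two different constants. Moreover, revealing $\sqrt n$ random labels never moves the computational threshold, while $n^{1/2+\varepsilon}$ labels can.

## 1 Introduction

Each of $n$ vertices belongs to one of $K$ hidden communities. For every $r$-tuple of vertices we observe a Gaussian variable whose mean depends on the communities in the tuple. Each vertex may also carry *side information*, drawn from a law that depends on its community. The goal is to label every vertex correctly. For $r=K=2$ this includes $\mathbb Z_2$-synchronization and submatrix localization. For $r\ge3$ it is the tensor block model, a weighted form of the hypergraph stochastic block model.

The usual benchmark is the *genie-aided estimator*, which labels one vertex after being told all other labels. Gaudio and Joshi (2024) showed, for two communities and pairwise data, that a spectral algorithm computes essentially the genie's statistic. The genie, the optimal estimator and an efficient algorithm therefore share one threshold, a phenomenon they call threshold collapse.

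For $r\geq 3$ the collapse is expected to fail. In tensor PCA, known efficient algorithms need polynomially more signal than the genie (Montanari and Richard, 2014; Kim et al., 2017). A general model lies between these extremes. Some distinctions between communities are visible at once, some become visible after others are found, and some stay hidden. Existing computational lower bounds treat particular block means, or the worst case over them, and do not give constants. This leads to our first question.

> *Question 1: In a given model, which genie can be mimicked in polynomial time, and what is the resulting threshold?*

**Background on side information.** In the pairwise setting, side information enters the genie's score as one added log-likelihood ratio. At higher orders it has a second use: contracting a tensor against weak label estimates lowers its order (Montanari and Richard, 2014). Side information far too weak to affect the genie can thus affect what is computable.

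> *Question 2: How much side information is needed to move the computational threshold?*

### 1.1 Our Contribution

We answer both questions for the Gaussian models of Section 2. Their parameters are known, their signal and side information scale with rational powers of $n$, and $\lceil\log n\rceil$ labels are revealed. The algorithm is unconditional. The lower bounds assume the partite hypergraph planted clique conjecture of Brennan and Bresler (2020).

**The efficient genie.** We define a partition $\Pi_{\rm eff}$ of the communities by a finite linear-algebra computation. The genie who reveals only the $\Pi_{\rm eff}$-class of each other vertex has an error exponent $I_{\rm eff}$. Exact recovery is possible in polynomial time if $I_{\rm eff}>1$ (Theorem 1) and impossible in polynomial time if $I_{\rm eff}<1$ (Theorem 2). No genericity of the block means or the exponents is required.

**A reduction that keeps the constant.** The reduction generates the part of the data that the efficient genie uses, with almost all of the noise. It embeds the planted clique only in the remainder. Weak side information makes part of this remainder too strong to come from a clique. We remove that part with a bounded number of Gaussian hints, each polynomially weaker than the last.

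**The value of labels.** In every model, $\sqrt n$ revealed labels leave the polynomial-time threshold unchanged, and the exponent $1/2$ is best possible. In contrast, side information that does not move the information-theoretic threshold can move the computational one by any constant factor.

**Organization.** Section 2 gives the setup and Section 3 the results. Section 4 describes what the efficient genie leaves hidden, and Section 5 outlines the algorithm and the reduction. Section 6 lists open problems. Related work and the proofs are in the appendices.

## 2 Preliminaries

### 2.1 Models

Fix $K$ and a distribution $\pi$ on $[K]$ with full support. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. from $\pi$.

**Definition 2.1 (Gaussian block model).** A *layer* consists of an order $r\ge2$, a rational exponent $\alpha\ge0$ and a symmetric kernel $Q:[K]^r\to\mathbb R$, none depending on $n$. It produces the tensor
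$$A_{i_1\dots i_r}=\theta\,Q(\sigma_{i_1},\dots,\sigma_{i_r})+W_{i_1\dots i_r},\qquad \theta^2=\frac{n^{\alpha}\log n}{r\,n^{r-1}},$$
where the entries of $W$, indexed by $[n]^r$, are i.i.d. $\mathcal N(0,1)$. We observe finitely many layers $(r_\ell,\alpha_\ell,Q_\ell)$ with the same labels and independent noise.

One layer with $K=r=2$, $\alpha=0$ and $Q=vv^\top$ is, after symmetrization and apart from the diagonal, the Rank One Spike model of Gaudio and Joshi.

A *feature* is a function $f:[K]\to\mathbb R$, and $\langle f,g\rangle=\sum_a\pi_af(a)g(a)$. Putting a feature in an argument of a kernel means taking this inner product in that argument. For example, $Q(\cdot,f_2,\dots,f_r)$ is a feature. We write $Q(\cdot^j,f_{j+1},\dots,f_r)$ when $j$ arguments are left free.

**Definition 2.2 (Side information).** Given the labels, we observe independent $y_i\sim\mathcal S_{\sigma_i}$, where the laws $\mathcal S_a$ may depend on $n$. We assume that they have a *profile*. This is a fixed finite list of features $\phi_q$ and rational costs $\gamma_q\in[0,\frac12)$, with $\phi_0=1$ and $\gamma_0=0$, such that:

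- **(S1)** For each $q$ there is a statistic with $\mathbb E_{\mathcal S_a}\hat\phi_q=\phi_q(a)+o(1)$ and $\mathbb E_{\mathcal S_a}\hat\phi_q^2=O(n^{\gamma_q})$ for all $a$.
- **(S2)** Uniformly over $C\subseteq[K]$ and $w\in\mathbb R^C$,
$$\int\frac{\big(\sum_{a\in C}w_a\,d\mathcal S_a\big)^2}{\sum_{a\in C}d\mathcal S_a}\ \lesssim\ \sum_qn^{-\gamma_q}\Big(\sum_{a\in C}w_a\phi_q(a)\Big)^2+n^{-1/2}|w|^2 .$$

Thus the listed features can be estimated with the listed variances, and nothing else can be estimated with variance much below $\sqrt n$. The following channels have profiles (Appendix A.1):

1. Any fixed channel, shown with probability $n^{-\gamma}$ and erased otherwise, for rational $\gamma\ge0$.
2. A binary symmetric channel of bias $n^{-\gamma/2}$, applied to a $\pm1$-valued feature.
3. Any channels that depend on the label only through a function $\psi(\sigma)$ and determine $\psi(\sigma)$ with probability tending to one. This covers the Gaussian, erasure and symmetric channels at the scalings studied by Gaudio and Joshi.
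4. An independent pair formed by a channel of type 3 and any channel with a profile.

All parameters are known. We assume that sampling from $\mathcal S_a$, evaluating its likelihood and evaluating $\hat\phi_q$ take polynomial time. Algorithms may use real arithmetic, Gaussian samples and eigendecompositions.

### 2.2 Exact Recovery

Fix a non-constant function $\tau$ on $[K]$, the *target*. The identity asks for all communities. Other choices treat some distinctions as nuisance. To fix the names of the communities, the labels of the first $\lceil\log n\rceil$ vertices, the *anchors*, are revealed. Without them, one can try all their values and output a list of polynomial size.

**Definition 2.3.** An estimator $\hat\tau$ *succeeds* if $\hat\tau_i=\tau(\sigma_i)$ for all $i$. It *achieves exact recovery* if it succeeds with probability tending to one.

### 2.3 Genies and the Information-Theoretic Threshold

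Let $\Pi$ be a partition of $[K]$ into *classes*. Let $Q^\Pi$ be obtained from $Q$ by averaging each argument over its class with weights $\pi$. Define
$$\Delta_{ab}(\Pi)=\lim_{n\to\infty}\sum_\ell n^{\alpha_\ell}\,\mathbb E\big[Q_\ell^\Pi(a,\sigma_2,\dots,\sigma_{r_\ell})-Q_\ell^\Pi(b,\sigma_2,\dots,\sigma_{r_\ell})\big]^2\in[0,\infty].$$
In the model with kernels $Q_\ell^\Pi$, a genie who reveals the classes of the other vertices lets us test $\sigma_i=a$ against $\sigma_i=b$. The test uses $y_i$ and a Gaussian shift of size $\sqrt{\Delta_{ab}(\Pi)\log n}$. Its error exponent is given by
$$J_{ab}(\Delta)=\lim_{n\to\infty}\frac{-1}{\log n}\log\int\min\Big\{d\big(\mathcal S_a\otimes\mathcal N(0,1)\big),\ d\big(\mathcal S_b\otimes\mathcal N(\sqrt{\Delta\log n},1)\big)\Big\},$$
with $J_{ab}(\infty)=\infty$. We assume these limits exist in $[0,\infty]$. Without side information, $J_{ab}(\Delta)=\Delta/8$. If each label is shown except with probability $n^{-\beta}$, it is $\Delta/8+\beta$. Put
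$$I(\Pi)=\min_{\tau(a)\ne\tau(b)}J_{ab}\big(\Delta_{ab}(\Pi)\big),$$
and let $I^*$ be the value at the partition into singletons.

**Proposition 2.4.** If $I^*>1$, some estimator achieves exact recovery. If $I^*<1$, every estimator succeeds with probability $o(1)$.

### 2.4 The Hardness Assumption

Take $k$ disjoint parts of $N$ vertices each. In a *null* instance, each $r$-set of vertices is a hyperedge independently with probability $1/2$. In a *planted* instance, one uniform vertex is then chosen from each part, and all $r$-sets of chosen vertices are made hyperedges.

**Conjecture 2.5 (Partite hypergraph planted clique; Brennan and Bresler, 2020).** Fix $r$ and $\varepsilon>0$. If $N\to\infty$ and $k\le N^{1-\varepsilon}$, then every randomized polynomial-time test accepts null and planted instances with probabilities that differ by $o(1)$.

## 3 Main Results

The following rules track which features can be estimated. A cost $c$ corresponds to variance $n^c$ per vertex.

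**Definition 3.1 (The efficient genie).** Features are declared *usable* or *measured*, at a cost, by finitely many applications of three rules. Here $(r,\alpha,Q)$ is any layer.

- **Multiply.** If $g_1,\dots,g_p$, with $p\ge0$, are measured at total cost $d$ and $\gamma_q+d<\frac12$, then $\phi_qg_1\cdots g_p$ is usable at cost $\gamma_q+d$.
- **Contract.** If $f_2,\dots,f_r$ are usable at total cost $c$, then $Q(\cdot,f_2,\dots,f_r)$ is measured at cost $(c-\alpha)_+$.
- **Unfold.** If $2\le j\le r$ and $f_{j+1},\dots,f_r$ are usable at total cost $c\le\alpha-\frac{j-2}2$, then $Q(\cdot,h_2,\dots,h_j,f_{j+1},\dots,f_r)$ is measured at cost $0$, for all features $h_2,\dots,h_j$.

Two communities are in the same class of $\Pi_{\rm eff}$ if every feature measured at cost $0$ agrees on them. We set $I_{\rm eff}=I(\Pi_{\rm eff})$.

**Theorem 1 (Achievability).** In every model of Section 2 with $I_{\rm eff}>1$, Algorithm 1 runs in polynomial time and achieves exact recovery.

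**Theorem 2 (Hardness).** Assume Conjecture 2.5 for $r=\max_\ell r_\ell$. In every model of Section 2 with $I_{\rm eff}<1$, every randomized polynomial-time estimator succeeds with probability $o(1)$.

If all layers have order two, Unfold measures every column of every kernel. Then $I_{\rm eff}=I^*$ for any $K$, which is the threshold collapse. When all communities are wanted, there is a dichotomy at every order.

**Corollary 3.2.** Let $\tau$ be the identity. If the features usable at cost $0$ span $\mathbb R^K$, then $I_{\rm eff}=I^*$. Otherwise $I_{\rm eff}=0$.

**Corollary 3.3.** Revealing in addition each label independently with probability $n^{-1/2}$ changes neither $\Pi_{\rm eff}$ nor $I_{\rm eff}$.

In the following examples $\pi$ is uniform. They are checked in Appendix A.2.

**Example 3.4 (Labels needed for tensor PCA).** Let the labels be $\pm1$, and take one layer $Q=\sigma_1\cdots\sigma_r$ with $r\ge3$ and $\alpha>0$. Reveal each label with probability $n^{-\gamma}$, where $\gamma>0$. Then $I^*=\infty$, and
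$$I_{\rm eff}=\infty\ \text{ if }\ \alpha\ge(r-2)\min\{\gamma,\tfrac12\},\qquad I_{\rm eff}=0\ \text{ otherwise.}$$
For $\alpha<(r-2)/2$, the number of labels needed therefore has exponent $1-\alpha/(r-2)$. This shows that the exponent in Corollary 3.3 is best possible.

**Example 3.5 (Two sharp thresholds).** Let the labels be $(\xi,\zeta)\in\{\pm1\}^2$, with target $\tau=\xi\zeta$. Take the layers $u\tau_1\tau_2$, $v\xi_1\xi_2\xi_3$ and $v\zeta_1\zeta_2\zeta_3$, with $u,v\ne0$ and all exponents zero. Then
$$I^*=\frac{u^2+v^2}2,\qquad I_{\rm eff}=\frac{u^2}2 .$$
Revealing $n^{0.99}$ random labels changes neither value. Observing each $\xi_i$ through a channel that is right with probability $0.51$ leaves $I^*$ unchanged and raises $I_{\rm eff}$ to $I^*$.

**Example 3.6 (Weak estimates matter).** Let the labels be $(\xi,\zeta,\chi)\in\{\pm1\}^3$, and reveal $\xi$ with probability $n^{-1/5}$. Take the symmetrization of $\xi\otimes\xi\otimes\zeta$ with $\alpha=\frac1{10}$, and that of $\zeta\otimes\chi\otimes\chi$ with $\alpha=\frac3{10}$. With either layer alone, $\Pi_{\rm eff}$ has one class. With both, it consists of singletons. The first layer gives an estimate of $\zeta$ whose correlation tends to zero, and this suffices to unlock the second.

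## 4 What the Efficient Genie Leaves Hidden

From now on, classes are those of $\Pi_{\rm eff}$. Write
$$Q=\bar Q+H,\qquad \bar Q=Q^{\Pi_{\rm eff}},$$
and call $H$ the *hidden kernel*. Fix $\delta>0$ such that $\frac12$, all $\alpha_\ell$ and all $\gamma_q$ are integer multiples of $\delta$. Then so are all costs.

For $c<\frac12$, let $F_c$ be the span of the features usable at cost at most $c$. Let $G_c$ be the span of the products of measured features with total cost at most $c$. For $c\ge\frac12$, put $F_c=G_c=\mathbb R^K$. Then $G_0$ is the space of features constant on classes, and
$$G_cG_d\subseteq G_{c+d},\qquad \phi_qG_d\subseteq F_{\gamma_q+d}.\tag{1}$$
There are finitely many of these subspaces and the rules are multilinear. So they can be computed by applying the rules to bases until no dimension grows.

**Lemma 4.1.** Fix a layer and $1\le j\le r$. For $j<t\le r$, let $f_t\in F_{c_t}$ with $0\le c_t\le\frac12$, and let $c=\sum_tc_t$.

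1. If $c\le\alpha-\frac{(j-2)_+}2$, then $H(\cdot^j,f_{j+1},\dots,f_r)=0$.
2. If $j=1$, then $H(\cdot,f_2,\dots,f_r)\in G_{(c-\alpha)_+}$.

Let $X\in\mathbb R^{n\times K}$ have rows $e_{\sigma_i}$. For $M\in\mathbb R^{n\times K}$, let $\mathcal H(M)$ be the vector that lists, over all layers and index tuples, the numbers
$$\theta\sum_{a_1,\dots,a_r}H(a_1,\dots,a_r)M_{i_1a_1}\cdots M_{i_ra_r}.$$
Thus $\mathcal H(X)$ is the hidden part of the signal. Let $\eta=1/\log n$.

Under Conjecture 2.5, the next statement means that the hidden part does not help an efficient algorithm to label a few chosen vertices. This holds even at noise variance $\eta$, and even if the classes of all other vertices are known.

**Proposition 4.2.** Let $R$ be a set of non-anchor vertices of bounded size, with prescribed labels $\sigma_R$. Let $(\sigma_i,y_i)_{i\notin R}$ follow the model. Let $\mathcal K$ consist of $R$, the anchors' labels, and the class and side information of every $i\notin R$. There is a randomized polynomial-time map from $(\mathcal K,\sigma_R)$ and a hypergraph covered by Conjecture 2.5 to a vector $A'$ such that:

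1. On a planted instance, $(\mathcal K,A')$ is within total variation $o(1)$ of $(\mathcal K,\mathcal H(X)+\sqrt\eta\,W')$, where $W'$ is an independent standard Gaussian vector.
2. On a null instance, changing $\sigma_R$ changes the law of $(\mathcal K,A')$ by $o(1)$ in total variation.

## 5 Genie to Algorithm, and Genie to Reduction

### 5.1 The Algorithm

**Algorithm 1.** *Input:* the tensors, the side information, the anchors and the parameters.

1. Split each layer into one main copy and a constant number of noisier auxiliary copies.
2. Fix finitely many features measured at cost $0$ that determine $\Pi_{\rm eff}$, and follow their derivations. Multiply is an entrywise product of vectors. Contract is a contraction of a fresh auxiliary copy. Unfold is a spectral step on a partial contraction.
3. Round the results to estimate the class of each vertex.
4. Compute the genie's statistics from the main copy, using the estimated classes. Combine them with the side information in pairwise likelihood ratio tests.

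### 5.2 The Reduction

Let $M$ be the matrix of posterior means given what the reduction knows, and let $U=X-M$. Expand
$$\mathcal H(X)=\mathcal H(M)+\sum_{j\ge1}L_j(M)\,U^{\otimes j},\tag{2}$$
where $L_j(M)$ is linear and symmetric in its $j$ factors.

A planted clique supplies a copy of $U^{\otimes j}$ with noise variance slightly above $n^{j/2}$. Lemma 4.1 shows that $\|L_j(M)\|^2$ is polynomially smaller than $n^{-j/2}$ for $j\ge2$. These terms can therefore be taken from the clique.

The linear term can be much larger, so the reduction produces it from Gaussian hints about the labels that it draws itself. The hints change $M$ and so create a new linear term. Since $L_2$ is small, each new term is weaker by a factor of about $n^{-\delta}$. After $1/(2\delta)$ rounds the clique can supply what is left.

## 6 Discussion and Future Work

Subject to Conjecture 2.5, mimicking a genie remains the optimal efficient strategy at every order, once the genie is restricted to $\Pi_{\rm eff}$. Several questions remain.

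- **Sparse hypergraphs.** Definition 3.1 makes sense for Bernoulli hyperedges, but our proofs use Gaussian noise. The lower bound may need an assumption about sparse constraint satisfaction.
- **Finer scales.** We do not treat $I_{\rm eff}=1$, or side information whose strength is a power of $\log n$. In Example 3.5 we expect a transition at a constant multiple of $n/\log n$ revealed labels.
- **Single-stage algorithms.** Algorithm 1 has several stages. Can a single spectral computation reach $I_{\rm eff}$?

# Appendices

Throughout, $|\cdot|$ is the Euclidean norm of a vector or array, $\|\cdot\|$ is the operator norm, and $\tilde O$ hides a power of $\log n$.

## A Deferred Discussions

### A.1 Channels with a Profile

1. Let $(\mathcal T_a)$ be the fixed channel. If $\gamma<\frac12$, list at cost $\gamma$ a maximal independent set of features $a\mapsto\mathcal T_a(E)$, with statistics $n^\gamma\mathbf 1[y\in E]$. The left side of (S2) is $O((\sum_a w_a)^2)$ plus $n^{-\gamma}$ times a fixed quadratic form. That form vanishes when $w$ annihilates all listed features, which gives (S2). If $\gamma\ge\frac12$, list only the constant.
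2. List the feature at cost $\gamma$ if $\gamma<\frac12$, with statistic $n^{\gamma/2}y$. Both conditions follow by direct computation.
3. List the indicators of the level sets of $\psi$ at cost $0$. The decoder of $\psi$ gives (S1), and Cauchy–Schwarz gives (S2).
4. List the products of the two lists, and multiply the statistics. By convexity, the left side of (S2) does not decrease if the first channel is replaced by $\psi$ itself. It then splits over the level sets of $\psi$, and (S2) for the second channel applies to each.

### A.2 The Examples

*Example 3.4.* If the inequality holds, apply Unfold with $j=r$ when $\gamma\ge\frac12$, and with $j=2$ otherwise. Suppose it fails, and let $\gamma'=\min\{\gamma,\frac12\}$. A constant argument annihilates $Q$. By induction, every non-constant usable feature costs at least $\gamma'$. Indeed, a nonzero output of Contract then costs at least $(r-1)\gamma'-\alpha>\gamma'$. A nonzero output of Unfold would need $\alpha\ge(r-j)\gamma'+\frac{j-2}2\ge(r-2)\gamma'$.

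*Example 3.5.* Unfold measures $\tau$. Functions of $\tau$ annihilate the cubic kernels, so the classes are the level sets of $\tau$. As all exponents vanish, inputs of positive cost give no output of cost $0$. Changing $\tau$ changes exactly one of $\xi,\zeta$. So $\Delta_{ab}$ is $4u^2$ for $\Pi_{\rm eff}$ and $4u^2+4v^2$ for singletons. With the noisy channel, $\xi$ is usable at cost $0$ and Contract measures it.

*Example 3.6.* Contract in the first layer measures $\zeta$ at cost $\frac25-\frac1{10}=\frac3{10}$. Unfold in the second then measures $\chi$ at cost $0$, Contract there measures $\zeta$ at cost $0$, and Unfold in the first measures $\xi$. With the first layer alone, non-constant usable features cost at least $\frac15$, by the induction of Example 3.4. With the second alone, all usable features are functions of $\xi$ and annihilate the kernel.

### A.3 Additional Related Work

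**Sharp thresholds.** For pairwise data, see Abbe and Sandon (2015), and with side information Dreveton et al. (2023) and Asadi et al. (2026). Step 4 of Algorithm 1 is the usual local refinement from this literature. We define $J_{ab}$ through the testing error itself because the Chernoff exponent is in general only a lower bound on it. For Bernoulli hypergraphs, Zhang and Tan (2023) and Dumitriu and Wang (2023) reach the information-theoretic threshold efficiently under conditions on the pairwise marginals.

**Hardness for tensors.** Hypergraph planted clique was used by Zhang and Xia (2018), Brennan and Bresler (2020), Luo and Zhang (2022) and Han et al. (2022). These works determine signal exponents for particular or worst-case signals. Fu and Sohn (2026) prove low-degree bounds for tensor PCA and planted hypergraphs. For matrices, Li (2026) and Fu et al. (2026) compare low-degree polynomials with message passing. Li's argument also conditions on an auxiliary Gaussian channel.

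**Ingredients.** Unfolding, and the use of side information to start tensor iterations, appear in Montanari and Richard (2014). The unbalanced unfolding we use is analyzed by Zhang and Xia (2018). The lowest nonvanishing order of a kernel plays the role of the distribution complexity of Feldman et al. (2018). Sequential unlocking is familiar from leap complexity (Abbe et al., 2023) and from a matrix-tensor model (Tabanelli et al., 2025).

## B Proofs of Lemma 4.1 and the Corollaries

**Proof of Lemma 4.1.** Let $p$ be the number of $t$ with $c_t=\frac12$. By multilinearity, we may assume that the other $f_t$ are usable, at total cost at most $c-\frac p2$.

We first claim that, under the hypothesis of part 1, $Q(\cdot,h_2,\dots,h_j,f_{j+1},\dots,f_r)\in G_0$ for all $h_2,\dots,h_j$. If $j+p=1$, this is Contract. Otherwise $c-\frac p2\le\alpha-\frac{j+p-2}2$, and Unfold applies with $j+p$ in place of $j$.

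Let $P$ be the orthogonal projection onto $G_0$, which is averaging over classes. By the claim and symmetry, $Q(h_1,\dots,h_j,f_{j+1},\dots,f_r)$ is unchanged when each $h_t$ is replaced by $Ph_t\in F_0$. Now treat position $j+1$ as the only free argument. The other arguments have total cost at most $c\le\alpha$, so the claim lets us replace $f_{j+1}$ by $Pf_{j+1}$. Repeating this at each remaining position turns $Q$ into $\bar Q$. This proves part 1.

For part 2, $\bar Q(\cdot,f_2,\dots,f_r)\in G_0$, so it suffices to treat $Q$. We may assume $c-\alpha<\frac12$. If $p=0$, use Contract. If $p\ge1$, then $c-\frac p2<\alpha-\frac{p-1}2$, and Unfold applies with $j=p+1$. ∎

**Proof of Corollary 3.2.** If $F_0=\mathbb R^K$, Lemma 4.1 with $j=1$ gives $H=0$ in every layer. Hence $I_{\rm eff}=I^*$.

Now suppose $I_{\rm eff}>0$, and let $C$ be a class. For distinct $a,b\in C$ we have $\Delta_{ab}=0$, so $J_{ab}(0)>0$. The laws $\mathcal S_a$, $a\in C$, are therefore asymptotically mutually singular, and the left side of (S2) is at least $(1-o(1))|w|^2$. It follows that the $\phi_q$ of cost $0$, restricted to $C$, span $\mathbb R^C$. Since $\mathbf 1_C\in G_0$, (1) gives $F_0=\mathbb R^K$. ∎

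**Proof of Corollary 3.3.** The left side of (S2) grows by at most $n^{-1/2}|w|^2$, so the same profile works. The integral defining $J_{ab}$ is multiplied by $1-n^{-1/2}$. ∎

## C Proofs for the Algorithm

We use two standard facts.

*Splitting.* Given $B+W$ with $W$ standard Gaussian, and positive $\lambda_t$ summing to one, adding suitably correlated Gaussian noise produces copies $B+\lambda_t^{-1/2}W_t$ with independent $W_t$. We give each auxiliary copy variance $\log\log n$. The main copy then has variance $1+o(1)$.

*Stability.* Let $\mathbb P,\mathbb P'$ be products of one common law with Gaussians of bounded dimension. Suppose both covariances are $(1+o(1))I$ and the means differ by $o(\sqrt{\log n})$. By Hölder's inequality, for each fixed $\varepsilon>0$ and every event $E$,
$$\mathbb P'(E)\le n^{o(1)}\,\mathbb P(E)^{1-\varepsilon}.\tag{3}$$

### C.1 Implementing the Rules

A random vector $v\in\mathbb R^n$ *represents* $f$ at cost $c$ if
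$$|v|^2=O_P(n^{1+c})\qquad\text{and}\qquad\frac1n\sum_{i:\sigma_i=a}v_i\to\pi_af(a)\ \text{ in probability, for all }a.$$
A vector $w$ *measures* $g$ at cost $d$ if $w_i=\tilde g(\sigma_i)+\varsigma\epsilon_i$, where $\tilde g\to g$ in probability and $\varsigma^2=o_P(n^d)$. Here $\tilde g$ and $\varsigma$ are determined by $\sigma$, $y$ and the earlier steps. The vector $\epsilon$ is standard Gaussian and independent of all of these.

**Lemma C.1.** Using a constant number of auxiliary copies and polynomial time, every usable feature can be represented at its cost, and every measured feature can be measured at its cost.

**Proof.** We use induction on the derivation, with fresh copies for each application of a rule.

Suppose $v_{j+1},\dots,v_r$ represent $f_{j+1},\dots,f_r$ at total cost $c$. Contract a fresh copy against these vectors and divide by $\theta n^{r-j}$. The result is
$$Z_{i_1\dots i_j}=\tilde B(\sigma_{i_1},\dots,\sigma_{i_j})+\varsigma W_{i_1\dots i_j},\qquad \varsigma^2=\frac{\log\log n\,\prod_t|v_t|^2}{\theta^2n^{2(r-j)}}=o_P(n^{j-1+c-\alpha}).\tag{4}$$
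Here $\tilde B\to B:=Q(\cdot^j,f_{j+1},\dots,f_r)$ in probability, $W$ is fresh standard noise, and $\varsigma$ is known.

*Contract.* This is (4) with $j=1$.

*Multiply.* Let $w_1,\dots,w_p$ measure $g_1,\dots,g_p$. Perform their final contractions after all their inputs have been computed. Put $v_i=\hat\phi_q(y_i)\prod_tw_{t,i}$, and let $c<\frac12$ be the cost. Condition on everything before these final contractions. The conditional mean of $|v|^2$ is $O_P(n^{1+c})$. The average $\frac1n\sum_{\sigma_i=a}v_i$ has conditional variance $O_P(n^{c-1})$ and conditional mean
$$\prod_t\tilde g_t(a)\cdot\frac1n\sum_{\sigma_i=a}\hat\phi_q(y_i).$$
By (S1) and Chebyshev's inequality, this has the required limit.

*Unfold.* Now $\varsigma^2=o_P(n^{j/2})$ in (4). View $Z=Z^0+\varsigma W$ as an $n\times n^{j-1}$ matrix, and put
$$\Gamma=n^{1-j}ZZ^\top-\varsigma^2I,\qquad \Gamma^0_{ii'}=\mathbb E\big[B(\sigma_i,\sigma'_2,\dots,\sigma'_j)B(\sigma_{i'},\sigma'_2,\dots,\sigma'_j)\big],$$
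where the expectation is over i.i.d. $\sigma'_t\sim\pi$. The matrix $Z^0$ has rank at most $K$ and norm $O_P(n^{j/2})$. Standard bounds on Gaussian singular values give
$$\|WW^\top-n^{j-1}I\|=O_P(n^{j/2}),\qquad\|Z^0W^\top\|=O_P(n^{(j+1)/2}).$$
Hence $\|\Gamma-\Gamma^0\|=o_P(n)+o_P(n^{3/2-j/4})=o_P(n)$. The best rank-$K$ approximation $\hat\Gamma$ of $\Gamma$ therefore satisfies $|\hat\Gamma-\Gamma^0|=o_P(n)$.

So all but $o_P(n)$ rows of $\hat\Gamma$ have error $o(\sqrt n)$. With high probability each community contains an anchor; take its first one. Given $\sigma$ and the earlier steps, the row errors are exchangeable within each community. These $K$ anchor rows therefore have error $o_P(\sqrt n)$.

Call $a,b$ equivalent if $B(a,\cdot)=B(b,\cdot)$. Rows of $\Gamma^0$ coincide for equivalent communities and are at distance $\Omega(\sqrt n)$ otherwise. Assigning each vertex to the nearest of the $K$ anchor rows thus finds its equivalence class, with $o_P(n)$ errors.

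By symmetry, $B$ depends on each argument only through its equivalence class. So we may replace $h_2,\dots,h_j$ by their averages over these classes. Evaluating the averages at the estimated classes represents them at cost $0$. Since $c\le\alpha$, one more use of (4) with $j=1$ measures the desired feature at cost $0$. ∎

### C.2 Proof of Theorem 1

By Lemma C.1, the features chosen in Step 2 are measured with noise variance $o_P(1)$. Rounding gives estimated classes $\hat C$ with $o_P(n)$ errors. They are independent of the noise in the main copy. We condition on them and on $\sigma$.

Fix a vertex $i$, a layer and classes $C_2,\dots,C_r$. Consider the entries of the main copy that have $i$ in one position and whose other indices lie, in order, in $\hat C_2\setminus\{i\},\dots,\hat C_r\setminus\{i\}$. Divide their sum by the square root of their number. For fixed $i$, these statistics are independent Gaussians of variance $1+o(1)$. Uniformly in $i$, their means are
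$$\sqrt{n^\alpha\log n}\,\Big(\sqrt{\pi(C_2)\cdots\pi(C_r)}\;\bar Q(\sigma_i,C_2,\dots,C_r)+o(1)\Big).\tag{5}$$
Here $H$ contributes only to the $o(1)$ term, by Lemma 4.1 with $j=1$ and $c=0$.

For each pair $a,b$ with $\tau(a)\ne\tau(b)$, we run one test.

- If $\Delta_{ab}=\infty$, some statistic with $\alpha>0$ has different leading terms under $a$ and $b$. Choosing the nearer one errs with probability $n^{-\omega(1)}$.
- Otherwise, use $y_i$ and the statistics with $\alpha=0$. Their leading terms under $a$ and $b$ are at squared distance $\Delta_{ab}\log n$. Apply the likelihood ratio test for these means and unit variance. In that ideal model its error is $n^{-J_{ab}+o(1)}$, or $n^{-\omega(1)}$ if $J_{ab}=\infty$.

The $o(1)$ terms in (5) may depend on $y$. With high probability they are bounded by a deterministic sequence tending to zero. The second test is monotone in one linear statistic, so we may replace the perturbation of that statistic by its worst value. Then (3) applies, and since $I_{\rm eff}>1$, each test errs with probability at most $n^{-1-\varepsilon}$ on this event, for some $\varepsilon>0$.

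Output $\tau(a)$ for a community $a$ that wins all its tests. By a union bound, with high probability the true community wins all its tests at every vertex. No community with a different target value can then qualify. ∎

### C.3 Achievability in Proposition 2.4

For each layer, fit a labeling to an auxiliary copy by least squares, breaking ties at random. A union bound over the $K^n$ labelings shows that the fitted signal has squared error $O_P(n\log\log n)$. After division by $\theta^2$ this is $o_P(n^r)$.

Slices of the tensor $Q(\sigma_{i_1},\dots,\sigma_{i_r})$ for communities with $Q(a,\cdot)\ne Q(b,\cdot)$ are at squared distance $\Omega(n^{r-1})$. As in the Unfold step, the nearest anchor slice identifies $Q(\sigma_i,\cdot)$ for all but $o_P(n)$ vertices. The common refinement $\Pi$ over the layers satisfies $Q_\ell^\Pi=Q_\ell$ for all $\ell$. Appendix C.2, applied with $\Pi$, completes the proof. ∎

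## D Proofs for the Lower Bound

Let $\bar r=\max_\ell r_\ell$.

### D.1 Noisy Tensor Powers from a Clique

Put $\varepsilon=\delta/(6\bar r)$, $k=\lceil n^{1/2-\varepsilon}\rceil$ and $N=\lceil n/k\rceil$. We use an $\bar r$-uniform instance with $\bar rk$ parts of size $N$. Conjecture 2.5 covers it.

**Lemma D.1.** Let $m_i$, $i\notin R$, be any distributions on $[K]$. From these, $\sigma_R$ and the instance, one can compute in polynomial time arrays $\hat U_1,\dots,\hat U_{\bar r}$. Up to total variation $o(1)$, uniformly in the $m_i$, they have the law
$$\hat U_j=U^{\otimes j}+n^{j/4+\delta/4}\,W_j ,$$
where the $W_j$ are independent standard Gaussian arrays, independent of $U$. On a null instance, $U=0$. On a planted instance, $U$ has rows $e_{\sigma_i}$ for $i\in R$, and rows $e_{\sigma_i}-m_i$ with independent $\sigma_i\sim m_i$ for $i\notin R$.

**Proof.** Let $\kappa$ be the indicator vector of the chosen vertices, with $\kappa=0$ on a null instance. Write $\kappa_S=\prod_{v\in S}\kappa_v$.

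We use the Gaussian rejection kernel (Ma and Wu, 2015; Brennan et al., 2018). For each constant $D$ there are $\mu\asymp(\log n)^{-1/2}$ and a polynomial-time random map that sends the bit $1$ to $\mathcal N(\mu,1)$ and a fair bit to $\mathcal N(0,1)$, up to total variation $n^{-D}$. So we may assume that we observe independent variables $\mathcal N(\mu\kappa_e,1)$, one for each $\bar r$-set $e$.

Divide the parts into one main group and $\bar r-1$ auxiliary groups of $k$ parts each. Let $S$ be a set of $j$ main vertices, with $1\le j\le\bar r$. Sum the observations over all extensions of $S$ by one vertex from each of the first $\bar r-j$ auxiliary groups. The sum has mean $\mu k^{\bar r-j}\kappa_S$ and variance $(kN)^{\bar r-j}$, and different sets $S$ use disjoint observations. Rescaling gives independent Gaussian observations of all the $\kappa_S$, with variance $\tilde O(n^{2\varepsilon(\bar r-1)})$.

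Now restrict $\kappa$ to the main group. Each entry of $\kappa^{\otimes j}$ equals some $\kappa_S$, and each $S$ occurs a bounded number of times. By splitting, we get observations of all entries of $\kappa,\dots,\kappa^{\otimes\bar r}$, with independent noise of the same order.

Split $[n]$ into $k$ blocks of size at most $N$, one for each main part. Define a block-diagonal matrix $\Phi\in\mathbb R^{nK\times kN}$ as follows. Let $i$ be in a block and $v$ in the corresponding part. If $i\notin R$, the $K$ entries at $(i,v)$ are $e_{\sigma_{i,v}}-m_i$, with independent $\sigma_{i,v}\sim m_i$. If $i\in R$, they are $e_{\sigma_i}$.

A planted $\kappa$ selects one column in each block, so $U=\Phi\kappa$ has the stated law. Apart from the rows of $R$, each block consists of $K$ matrices with independent, bounded, centered entries. Hence $\|\Phi\|^2=O(N)$ with probability $1-ke^{-\Omega(N)}$.

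Apply $\Phi^{\otimes j}$ to the observation of $\kappa^{\otimes j}$. The result has mean $U^{\otimes j}$ and a known noise covariance, of norm
$$\tilde O(n^{2\varepsilon(\bar r-1)}N^j)\le n^{j/2+\delta/2}.$$
Add independent Gaussian noise to make the covariance exactly $n^{j/2+\delta/2}I$. The total noise is then independent of $(\Phi,\kappa)$. ∎

### D.2 The Coefficients of the Expansion

Choose an orthonormal basis $f^{(1)},\dots,f^{(K)}$ of $L^2(\pi)$ with costs $c^{(s)}\in\delta\mathbb Z\cap[0,\frac12]$, such that each $F_c$ is spanned by the $f^{(s)}$ with $c^{(s)}\le c$. Choose $(g^{(s)},d^{(s)})$ in the same way for the spaces $G_d$. Call $M\in\mathbb R^{n\times K}$ *admissible* if
$$|Mf^{(s)}|^2=\tilde O(n^{1-c^{(s)}})\quad\text{for all }s.$$
Convex combinations of admissible matrices are admissible.

**Lemma D.2.** If $M$ is admissible, then $\|L_j(M)\|^2=\tilde O(n^{-j/2-\delta})$ for $j\ge2$. Moreover, for all $U$,
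$$|L_1(M)U|^2\le\tilde O(1)\sum_sn^{-\max\{d^{(s)},\,\delta\}}\,|Ug^{(s)}|^2.\tag{6}$$

**Proof.** Substitute $M_{ia}=\sum_s(Mf^{(s)})_i\,\pi_af^{(s)}(a)$. In each layer, $L_j(M)$ becomes a sum of a bounded number of terms. Each term applies a kernel
$$B=H(\cdot^j,f^{(s_{j+1})},\dots,f^{(s_r)})$$
to the community indices of its input. It then takes the tensor product with $\theta\,Mf^{(s_{j+1})}\otimes\dots\otimes Mf^{(s_r)}$ and permutes positions. If $c$ is the total cost of these basis features, the squared norm of the term is
$$\tilde O(\theta^2n^{r-j-c})=\tilde O(n^{\alpha-c-j+1}).$$

Let $j\ge2$. By Lemma 4.1, $B\ne0$ forces $c\ge\alpha-\frac{j-2}2+\delta$. This gives the first bound.

Let $j=1$. Then $B\ne0$ forces $c-\alpha\ge\delta$, and $B$ is a combination of the $g^{(s)}$ with $d^{(s)}\le c-\alpha$. The term contributes $\tilde O(n^{\alpha-c})|UB|^2$, which gives (6). ∎

### D.3 Weak Hints Preserve Admissibility

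**Lemma D.3.** For one vertex, let $z\sim\mathcal N(\mu(\sigma),I)$ have bounded dimension and be independent of $y$ given $\sigma$. Suppose each coordinate of $\mu$ has the form $\sqrt\lambda\,g^{(s)}$ with $\lambda=\tilde O(n^{-\max\{d^{(s)},\delta\}})$. Let $m$ be the posterior of $\sigma$ given its class, $y$ and $z$. Then
$$\mathbb E\big(m\cdot f^{(s)}\big)^2=\tilde O(n^{-c^{(s)}})\quad\text{for all }s.$$

**Proof.** Write $f=f^{(s)}$, $c=c^{(s)}$ and $\Lambda_z(a)=\exp(\mu(a)\cdot z-|\mu(a)|^2/2)$. With $z$ standard Gaussian on the right, and $C$ ranging over classes,
$$\mathbb E(m\cdot f)^2=\sum_C\mathbb E_z\int\frac{\big(\sum_{a\in C}\pi_af(a)\Lambda_z(a)\,d\mathcal S_a\big)^2}{\sum_{a\in C}\pi_a\Lambda_z(a)\,d\mathcal S_a}.$$
Bound the denominator below by $\min_a\pi_a\Lambda_z(a)\cdot\sum_{a\in C}d\mathcal S_a$, and apply (S2). Every fixed positive or negative moment of $\Lambda_z(a)$ is bounded. So Cauchy–Schwarz gives
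$$\mathbb E(m\cdot f)^2\lesssim n^{-1/2}+\sum_{C,q}n^{-\gamma_q}\Big(\mathbb E_z\langle f,\mathbf 1_C\phi_q\Lambda_z\rangle^4\Big)^{1/2}.$$

Expand $\Lambda_z=\sum_\beta\mu^\beta\,\mathrm{He}_\beta(z)/\beta!$ in Hermite polynomials. Since $|\mu|\le n^{-\delta/3}$ for large $n$, the remainder after a large constant degree has $L^4$ norm $O(1/n)$.

Each of the finitely many other monomials $\mu^\beta$ equals $\tilde O(n^{-d/2})$ times a fixed element of $G_d$. Here $d$ is the sum of the costs $d^{(s)}$ of its factors. By (1), $\mathbf 1_C\phi_q\mu^\beta\in F_{\gamma_q+d}$. If $\gamma_q+d<c$, this is orthogonal to $f$. Otherwise it contributes $\tilde O(n^{-\gamma_q-d})=\tilde O(n^{-c})$. ∎

### D.4 Proof of Proposition 4.2

**Hints.** Draw provisional labels outside $R$ from their conditional law given $\mathcal K$. Let $T=1/(2\delta)$. For $1\le t\le T$, draw
$$\hat X_t=X+\Xi_t,$$
where the vectors $\Xi_tg^{(s)}$ are independent with laws $\mathcal N(0,\lambda_{t,s}^{-1}I_n)$, and
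$$\lambda_{t,s}=(\log n)^{b_t}\,n^{-\max\{d^{(s)},\,t\delta\}}.$$
The constants $b_t$ are chosen below.

For $i\notin R$, let row $i$ of $M^t$ be the posterior of $\sigma_i$ given $\mathcal K,\hat X_1,\dots,\hat X_t$. For $i\in R$, let it be zero. The posterior is a product over vertices, so it can be computed in polynomial time.

By Lemma D.3 and Markov's inequality, $M^0,\dots,M^T$ are admissible with high probability. The anchors add only $O(\log n)$ to each squared norm. By Pinsker's inequality, the mean squared change of a row in round $t$ is at most twice the conditional mutual information of its hint. This is $O(\max_s\lambda_{t,s})$. So, with high probability,
$$|M^t-M^{t-1}|^2=\tilde O(n^{1-t\delta}).\tag{7}$$

**The linear terms shrink.** Put $D_1=L_1(M^0)$, and $D_t=L_1(M^{t-1})-L_1(M^{t-2})$ for $2\le t\le T+1$. The derivative of $L_1$ is $2L_2$. Lemma D.2, applied along the segment from $M^{t-2}$ to $M^{t-1}$, and (7) give
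$$\|D_t\|^2=\tilde O\big(n^{-1-\delta}\cdot n^{1-(t-1)\delta}\big)=\tilde O(n^{-t\delta}).\tag{8}$$
For $t=1$, (8) follows from (6). Each $D_t$ also satisfies (6). Split $U$ into the $K$ components determined by the vectors $Ug^{(s)}$, and apply the better of the two bounds to each. This gives
$$|D_tU|^2\le\tilde O(1)\sum_sn^{-\max\{d^{(s)},\,t\delta\}}|Ug^{(s)}|^2 .$$
The logarithmic factor depends only on $b_1,\dots,b_{t-1}$. Let $\eta'=\eta/(T+1)$. We can therefore choose $b_1,\dots,b_T$ in turn so that, with high probability,
$$\operatorname{Cov}(D_t\Xi_t\mid\text{earlier rounds})\preceq\eta'I\qquad(1\le t\le T).\tag{9}$$

**The output.** Let $M=M^T$ and discard the provisional labels. Apply Lemma D.1 with the rows of $M$ as the $m_i$. Form
$$B_t=D_t(\hat X_t-M)\quad(t\le T),\qquad B_{T+1}=D_{T+1}\hat U_1+\sum_{j\ge2}L_j(M)\hat U_j .$$
By (8), $\|D_{T+1}\|^2=\tilde O(n^{-1/2-\delta})$. Together with Lemma D.2, this shows that the noise in $B_{T+1}$ has covariance of norm $\tilde O(n^{-\delta/2})\le\eta'$.

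All these covariances are known. To each $B_t$ add fresh Gaussian noise that raises its noise covariance to exactly $\eta'I$, and call the result $B_t'$. If a covariance bound fails, abort; this has probability $o(1)$. Output
$$A'=\mathcal H(M)+\sum_{t=1}^{T+1}B_t'.$$

**Planted instance.** Lemma D.1 draws new labels from their posterior given everything that the map has kept. So the new labels and the kept variables have the same joint law as the provisional labels and the kept variables. Let $X$ now denote the new labels. Then $U=X-M$, and $\Xi_t=\hat X_t-X$ has the law described above.

Since $\sum_{t\le T+1}D_t=L_1(M)$, expansion (2) gives
$$A'=\mathcal H(X)+\sum_{t=1}^{T+1}N_t,$$
where $N_t$ is the total noise in $B'_t$. For the analysis, replace $N_t$ by fresh $\mathcal N(0,\eta'I)$ noise whenever its covariance bound fails. The operator $D_t$ is determined before round $t$. So, conditionally on $X$, $\mathcal K$ and the earlier rounds, $N_t\sim\mathcal N(0,\eta'I)$. The $N_t$ are therefore independent of each other and of $(X,\mathcal K)$, and their sum is $\mathcal N(0,\eta I)$. This proves part 1.

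**Null instance.** Up to total variation $o(1)$, the $\hat U_j$ are pure noise. The $M^t$ do not depend on $\sigma_R$. So $\sigma_R$ enters only through the rows of the $\hat X_t$ indexed by $R$. These have total signal-to-noise ratio $\tilde O(n^{-\delta})$. This proves part 2. ∎

### D.5 Proof of Theorem 2 and of the Converse in Proposition 2.4

Choose $a,b$ with $\tau(a)\ne\tau(b)$ and $J_{ab}(\Delta)<1$, where $\Delta=\Delta_{ab}(\Pi_{\rm eff})$. Since $\Delta<\infty$, we have $\bar Q(a,\cdot)=\bar Q(b,\cdot)$ in every layer with $\alpha>0$. Write the data as
$$A=\bar A+\big(\mathcal H(X)+\sqrt\eta\,W'\big),$$
where $\bar A$ has kernels $\bar Q_\ell$ and noise variance $1-\eta$. The law of $\bar A$ depends on the labels only through their classes.

**Planting ambiguous vertices.** Fix a set $V$ of $\lfloor n/\log^2n\rfloor$ non-anchor vertices. Condition on the labels outside $V$, whose frequencies we may assume to be $\pi+o(1)$. For $i\in V$, let $O_i$ consist of $y_i$ and the entries of $\bar A$ with one index equal to $i$ and all others outside $V$.

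The pairs $(\sigma_i,O_i)$, $i\in V$, are i.i.d. Call their law $\mathbb P$, and let $\mathbb P_a$ be the law of $O_i$ given $\sigma_i=a$. The Gaussian parts of $\mathbb P_a$ and $\mathbb P_b$ differ by a shift of squared length $(\Delta+o(1))\log n$. Applying (3) to the optimal test between them gives, for some $\varepsilon_0>0$,
$$\omega:=\int\min\{d\mathbb P_a,d\mathbb P_b\}\ge n^{-1+\varepsilon_0}.$$
Define
$$\nu=\operatorname{Unif}\{a,b\}\otimes\omega^{-1}\min\{\mathbb P_a,\mathbb P_b\}.$$
Then $d\nu/d\mathbb P=O(1/\omega)$, and $\nu$ can be sampled in polynomial time by rejection.

Replacing a uniformly chosen pair by a draw from $\nu$ gives a law at $\chi^2$-divergence $O(1/(\omega|V|))=o(1)$ from the original. Do this successively at the vertices of a uniformly random set $R\subset V$ of constant size. Generate all other data from their conditional law given the labels. The whole experiment changes by $o(1)$ in total variation.

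The entries of $\bar A$ with two or more indices in $V$ depend on $\sigma_R\in\{a,b\}^R$ only in layers with $\alpha=0$. The dependence is a shift of squared length $O(|V|\log n/n)=o(1)$. At a further cost of $o(1)$, we generate these entries as if every label in $R$ were $a$.

In this experiment, $\sigma_R$ is uniform on $\{a,b\}^R$ and independent of $(\mathcal K,\bar A,y_R)$. Given $\mathcal K$, the pair $(\bar A,y_R)$ is also independent of the labels outside $R$. Given $R$, the pairs $(\sigma_i,y_i)_{i\notin R}$ follow the model.

**The test.** Suppose a polynomial-time estimator succeeds with probability at least $p>0$ for infinitely many $n$. Choose $|R|$ with $2^{-|R|}<p/2$. Given a hypergraph, do the following.

1. Sample $(\mathcal K,\sigma_R,\bar A,y_R)$ from the experiment above.
2. Compute $A'$ by Proposition 4.2.
3. Run the estimator on $\bar A+A'$, the side information and the anchors.
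4. Accept if $\hat\tau_i=\tau(\sigma_i)$ for all $i\in R$.

On a planted instance, part 1 of Proposition 4.2 shows that the test accepts with probability at least $p-o(1)$ along those $n$. On a null instance, part 2 shows that the estimator's input is independent of $\sigma_R$, up to $o(1)$ in total variation. The test then accepts with probability at most $2^{-|R|}+o(1)$. This contradicts Conjecture 2.5 and proves Theorem 2.

For the converse in Proposition 2.4, use the partition into singletons. Then $H=0$, and we can take $A'=\sqrt\eta\,W'$ with no hypergraph. The same argument bounds the success probability of every estimator by $2^{-|R|}+o(1)$, for every constant $|R|$. ∎
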